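# Asymptotic normality in stochastic approximation: the exact condition on the coefficient matrices

Claude

*Autonomous unpublished manuscript*

## 1. Summary and introduction

Theorem 2.2 of Fabian (1968) concerns the recursion

$$U_{n+1}=(I-n^{-\alpha}\Gamma_n)U_n+n^{-\beta/2}y_n,\qquad 0<\alpha\le1,\quad \beta\ge0,\tag{1.1}$$

whose input $y_n=n^{-\alpha/2}\Phi_nV_n+n^{-\alpha}T_n$ consists of martingale noise and a bias. It gives the normal limit of $n^{\beta/2}U_n$ when the random matrices $\Gamma_n$ converge almost surely to a positive definite $\Gamma$, with eigenvalues above $\beta/2$ if $\alpha=1$. We find the exact condition that can replace this convergence. Throughout, $\Gamma$ is nonrandom and its eigenvalues have real parts above $0$, or above $\beta/2$ if $\alpha=1$. We admit a class of inputs that contains Fabian's, and call $(\Gamma_n)$ *regular* if his conclusion holds for all of them.

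Theorem 2.4 gives a necessary and sufficient condition for regularity on a nonatomic probability space. It assumes nothing about the moments, dependence or adaptedness of the $\Gamma_n$. If they are uniformly bounded, the condition is necessary already for Fabian's own inputs. Theorems 2.8 and 2.9 derive explicit criteria, among them the following.

- The sequence is regular if $E\|\Gamma_n-\Gamma\|$ is $o(1/\log n)$ for $\alpha<1$, or $o(1/\log\log n)$ for $\alpha=1$.
- If $\alpha<1$ and the $\Gamma_n$ are uniformly bounded with nonnegative definite symmetric part, then $o(1/\log^*n)$ is enough, where $\log^*$ is the iterated logarithm.
- For every $\Gamma$ that Fabian allows, none of these three $o$'s can be replaced by $O$, even with independent normal noise. In particular, convergence in probability is not enough.
- Every integrable stationary ergodic sequence with mean $\Gamma$ is regular, for every $\alpha$.

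The extensions of Fabian's theorem by Zhu (1996), Zhang (2016), Hernández and Spall (2019) and Leluc and Portier (2023) relax the conditions on $\Gamma$ or on the noise, but keep almost sure convergence of the coefficients. Zhang also treats boundary eigenvalues and random limiting covariances, which we do not. For gains $1/n$, Kouritzin (1996) and Berger (1997) obtain invariance principles when the coefficients converge only on average. For $\alpha<1$, Kouritzin and Sadeghi (2015) obtain almost sure rates when $\sum_{j\le n}(\Gamma_j-\Gamma)=o(n^\alpha)$. Markovian coefficients are treated through the Poisson equation by Fort (2015) and Borkar et al. (2025). For constant gains, Li and Wu (2026) obtain Gaussian limits without stationary moments, using the ergodic theorem to control the matrix products. I know of no earlier characterization of the sequences $\Gamma_n$ for which the theorem holds, and of no earlier threshold of the above kind.

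Several ideas are borrowed. Theorem 2.4 is modelled on Toeplitz's theorem on summation methods and its gliding hump proof. Lemma 2.3 is an exhaustion argument in the manner of Nikishin (1970). Combining tightness with a local Gaussian limit goes back to Kushner and Huang (1979). Condition (2.6.1) is of the type used by Kushner and Clark (1978), and the auxiliary recursion in Lemma 2.7 is that of Ljung (1978).

We write $\|\cdot\|$ for the Euclidean norm in $R^k$ and its operator norm, $\chi G$ for the indicator of $G$, and $W$ for a standard Brownian motion in $R^k$. The symbol $O_P(1)$ denotes a sequence bounded in probability. The number $\log^*x$ counts how often $\log$ must be applied to $x$ to give a value at most $1$. Put

$$a_n=n^{-\alpha},\qquad t_n=\sum_{j<n}a_j,\qquad m(n,s)=\min\{j:t_j\ge t_n-s\}.$$

The *blocks* $J_l=\{j:l\le t_j<l+1\}$, $l\ge0$, are nonempty, and $\sum_{J_l}a_j\le2$. For a sequence $x$ of vectors or matrices let

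$$[x]_l=\max_{m\in J_l}\Big\|\sum_{j\in J_l,\ j\le m}x_j\Big\|.$$

Nonnegative random variables $z_l$ are *nearly bounded in mean* if for each $\varepsilon>0$ there is an event $G$ with $P(G)\ge1-\varepsilon$ and $\sup_lEz_l\chi G<\infty$. This holds if $\sup_l z_l<\infty$ almost surely, and it is preserved under addition.

Let $\beta_+=\beta$ if $\alpha=1$ and $\beta_+=0$ otherwise. The eigenvalues of $A=\Gamma-\frac12\beta_+I$ have positive real parts. Put $\rho_1=1$, $\rho_n=(n/(n-1))^{\beta/2}$ for $n\ge2$, and

$$B_n=\rho_n(I-a_n\Gamma_n),\qquad \Pi_{m,n}=B_{n-1}\cdots B_m,\qquad \Pi_{n,n}=I.$$

Then $X_n=\rho_n^{-1}n^{\beta/2}U_n$ has the same limit laws as $n^{\beta/2}U_n$, and (1.1) becomes

$$X_n=\Pi_{1,n}U_1+\sum_{j<n}\Pi_{j+1,n}y_j.\tag{1.2}$$

## 2. The results

**2.1. Definition.** An input $(y_n)$ is *admissible*, with nonrandom parameters $T$ and $S$, if the $[y]_l$ are nearly bounded in mean and the processes

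$$Y_n(s)=\sum_{j=m(n,s)}^{n-1}y_j$$

converge in distribution to $sT+S^{1/2}W(s)$ in the Skorokhod space on every interval $[0,\tau]$.

The sequence $(\Gamma_n)$ is *regular* if, for every admissible input and every random $U_1$, the vector $n^{\beta/2}U_n$ is asymptotically normal with mean $A^{-1}T$ and covariance matrix

$$M=\int_0^\infty e^{-As}Se^{-A's}\,ds.$$

The matrix $M$ solves $AM+MA'=S$. For symmetric $\Gamma$ and $S=\Phi\Sigma\Phi'$ it is Fabian's covariance matrix. Changing an almost surely finite number of the $y_n$ does not affect admissibility.

**2.2. Lemma.** (i) *Let $\Phi_n$ and $V_{n-1}$ be measurable with respect to increasing $\sigma$-fields $\mathcal F_n$. Assume the following.*

- *$\Phi_n\to\Phi$ almost surely, or the $\Phi_n$ are uniformly bounded and $\Phi_n\to\Phi$ in probability.*
- *$T_n\to T$ almost surely or in mean.*
- *$E(V_n|\mathcal F_n)=0$, and $E(V_nV_n'|\mathcal F_n)$ is uniformly bounded and tends to $\Sigma$ almost surely.*
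- *For each $r>0$, $\sigma_{j,r}^2=E\|V_j\|^2\chi\{a_j\|V_j\|^2\ge r\}$ tends to $0$; if $\alpha=1$, Cesàro convergence suffices.*

*Then $y_n=a_n^{1/2}\Phi_nV_n+a_nT_n$ is admissible with parameters $T$ and $\Phi\Sigma\Phi'$.*

(ii) *Let $(\eta_n)$ be stationary. Suppose that $N^{-1/2}\sum_{j\le Nu}\eta_j$ converges in distribution to $S^{1/2}W(u)$ as a process, and that $E\max_{m\le N}\|\sum_{j\le m}\eta_j\|=O(N^{1/2})$. Then $y_n=a_n^{1/2}\eta_n$ is admissible with parameters $0$ and $S$.*

Part (i) covers Fabian's inputs. His printed statement asks only that $\Phi_{n-1}$ be $\mathcal F_n$-measurable, but his proof uses the measurability of $\Phi_n$. It is needed, as $\Phi_n=1+n^{-\alpha/4}V_n$ with independent signs $V_n$ shows.

**Proof.** Let $m=m(n,\tau)$. Since $W(\tau)-W(\tau-s)$ is a Brownian motion, we may sum forward from $m$ instead of backward from $n$.

(i) In the almost sure case replace $\Phi_n$ by $0$ whenever $\|\Phi_n\|>\|\Phi\|+1$. This changes finitely many terms, so we may assume the $\Phi_n$ uniformly bounded. The conditional covariances of $a_j^{1/2}\Phi_jV_j$, summed over $0\le t_j-t_m<s$, tend in mean to $s\Phi\Sigma\Phi'$. The Lindeberg sums are bounded by constant multiples of sums $\sum_{j=m}^{n-1}a_j\sigma_{j,r}^2$. These tend to $0$; in the Cesàro case use $a_j=O(1/n)$ in this range.

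Under these two conditions a martingale converges to Brownian motion with the stated covariance (Jacod and Shiryaev (2003), Theorem VIII.3.33). Doob's inequality bounds its block maxima in mean. The terms $a_jT_j$ contribute $sT$, uniformly in probability, and their block maxima are nearly bounded in mean.

(ii) The block $J_l$ has $O(1/a_{\min J_l})$ elements, so Abel's inequality gives $\sup_l E[y]_l<\infty$. By stationarity, $a_m^{1/2}\sum_{0\le i<u/a_m}\eta_{m+i}$ converges to $S^{1/2}W(u)$. For $ia_m=u$ bounded, the monotone weights $(a_{m+i}/a_m)^{1/2}$ converge uniformly to $g(u)$, where $g=1$ if $\alpha<1$ and $g(u)=(1+u)^{-1/2}$ if $\alpha=1$. Summation by parts shows that the sums of the $y_j$ converge to $S^{1/2}\int_0^ug\,dW$. Since $t_{m+i}-t_m\to\int_0^ug^2$, this is the required limit in the time scale $t_j$. ∎

**2.3. Lemma.** *Let $P$ be nonatomic, let $c>0$, and let $z_1,\dots,z_L$ be nonnegative random variables. There are numbers $w_l\ge0$ and disjoint events $G_l$ such that $P(G_l)=cw_l$, $z_l\ge w_l$ on $G_l$, and $z_l\le w_l$ for all $l$ outside $\bigcup G_l$.*

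**Proof.** Let $\Omega_l$ be the complement of $G_1\cup\dots\cup G_{l-1}$, and put

$$w_l=\inf\{w\ge0:P(\Omega_l\cap\{z_l>w\})\le cw\}.$$

Then $P(\Omega_l\cap\{z_l>w_l\})\le cw_l\le P(\Omega_l\cap\{z_l\ge w_l\})$. Choose $G_l$ between these two events, with probability $cw_l$. ∎

To state the criterion, fix $n$. For $j<n$ put $\Delta_{j,n}=\Pi_{j+1,n}-\Pi_{j+2,n}$ if $j+1<n$ and $j+1$ is in the same block as $j$. Otherwise put $\Delta_{j,n}=\Pi_{j+1,n}$. Let

$$\omega_{l,n}=\sum_{j\in J_l,\ j<n}\|\Delta_{j,n}\|.$$

Thus $\omega_{l,n}$ measures the size and the variation, over the block $J_l$, of the weights in (1.2).

**2.4. Theorem.** *The sequence $(\Gamma_n)$ is regular if it satisfies the following two conditions. When $P$ is nonatomic, they are also necessary.*

(a) *$Z_n=\sum_{j<n}a_j\Pi_{j+1,n}\to A^{-1}$ in probability.*

(b) *For every $\varepsilon>0$ there are nonrandom numbers $w_{l,n}\ge0$ such that*

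$$\sup_n\sum_lw_{l,n}<\infty,\qquad \inf_nP\{\omega_{l,n}\le w_{l,n}\text{ for all }l\}\ge1-\varepsilon.$$

**Proof.** For $j\in J_l$ let $\bar y_j=\sum_{i\in J_l,\,i\le j}y_i$. Summation by parts gives

$$\sum_{j\in J_l,\ j<n}\Pi_{j+1,n}y_j=\sum_{j\in J_l,\ j<n}\Delta_{j,n}\bar y_j,\tag{2.4.1}$$

and the norm of this vector is at most $\omega_{l,n}[y]_l$.

*Sufficiency.* Adding $B_1U_1$ to $y_1$, we may assume $U_1=0$. On the event in (b) we have $\|X_n\|\le\sum_lw_{l,n}[y]_l$. As the $[y]_l$ are nearly bounded in mean, $X_n=O_P(1)$. Also $\|\Pi_{j+1,n}\|\le\omega_{l,n}$ for $j\in J_l$, $j<n$, so that

$$v_n=\max_{2\le j\le n}\|\Pi_{j,n}\|+\sum_{j=2}^{n-1}\|\Pi_{j+1,n}-\Pi_{j,n}\|\le4\sum_l\omega_{l,n}=O_P(1).$$

We next identify the limit of $f_n(s)=\Pi_{m(n,s),n}$. With $m=m(n,s)$,

$$Z_n=f_n(s)Z_m+\int_0^{t_n-t_m}f_n(u)\,du,\qquad 0\le s-(t_n-t_m)\le a_{m-1}\to0.$$

Hence, by (a), for each $s$,

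$$g_n(s)=f_n(s)+\int_0^sf_n(u)A\,du-I\to0\quad\text{in probability.}$$

Since $\sup_{s\le\tau}\|g_n(s)\|=O_P(1)$, truncation and bounded convergence give $\int_0^\tau\|g_n\|\to0$ in probability. Solving the integral equation for $f_n$, we find

$$f_n(s)=e^{-As}+g_n(s)-\int_0^sg_n(u)e^{-A(s-u)}A\,du\to e^{-As}\quad\text{in probability.}\tag{2.4.2}$$

Fix $\tau$ and $N$, and put $s_i=i\tau/N$ and $m_i=m(n,s_i)$. Another summation by parts gives

$$\sum_{j=m_i}^{m_{i-1}-1}\Pi_{j+1,n}y_j=f_n(s_i)\big(Y_n(s_i)-Y_n(s_{i-1})\big)+\sum_{j=m_i}^{m_{i-1}-1}(\Pi_{j+1,n}-\Pi_{j,n})\big(Y_n(t_n-t_j)-Y_n(s_{i-1})\big).$$

Let $d_n$ be the largest oscillation of $Y_n$ on the intervals $[s_{i-1},s_i]$. Summing over $i$ and using (2.4.2), we obtain

$$\Big\|X_n-\sum_{i=1}^Ne^{-As_i}\big(Y_n(s_i)-Y_n(s_{i-1})\big)\Big\|\le\|e^{-A\tau}\|\,\|X_{m_N}\|+v_nd_n+o_P(1).$$

The right side vanishes in probability as $n\to\infty$, then $N\to\infty$, then $\tau\to\infty$, because $X_n$ and $v_n$ are $O_P(1)$ and the limit of $Y_n$ is continuous. In the same order of limits, the sum on the left converges in distribution to

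$$\int_0^\infty e^{-As}\big(T\,ds+S^{1/2}dW(s)\big).$$

This vector is normal with mean $A^{-1}T$ and covariance $M$.

*Necessity.* Take $U_1=0$. The inputs $y_j=a_jT$ give (a). Any input with $E[y]_l\to0$ is admissible with $T=0$ and $S=0$, so it makes $X_n\to0$ in probability. Inputs with a single nonzero term show that $\Pi_{j+1,n}\to0$ in probability for each $j$. Therefore $\omega_{l,n}\to0$ in probability for each $l$.

Suppose (b) fails for some $\varepsilon\in(0,1)$. Call $n$ *$K$-good* if some numbers $w_l$ with $\sum w_l\le K$ satisfy $P\{\omega_{l,n}\le w_l\text{ for all }l\}\ge1-\varepsilon$. Each $n$ is $K$-good for some $K$. Hence, for each $K$, infinitely many $n$ are not $K$-good.

We construct an input in stages, starting with $y=0$ on $J_0$. At stage $i\ge1$, suppose it is defined on $J_0,\dots,J_L$. Choose $n>\max J_{L+1}$ that is not $(1+i^2)$-good and is so large that, with probability at least $1-\varepsilon/4$,

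$$\sum_{l\le L}\omega_{l,n}[y]_l\le1,\qquad\max_{l\le L}\omega_{l,n}\le\frac1{L+1}.\tag{2.4.3}$$

Let $J_{L'}$ contain $n-1$. Apply Lemma 2.3 with $c=i^{-2}$ to the variables $\omega_{l,n}$, $L<l\le L'$. Then $\sum w_l\le i^2$. We must have $P(\bigcup G_l)>3\varepsilon/4$, for otherwise $n$ would be $(1+i^2)$-good.

The norm of a matrix is at most the sum of the norms of its rows. So for each $l$ there is a random row index for which those rows of the $\Delta_{j,n}$, $j\in J_l$, $j<n$, have norms summing to at least $\omega_{l,n}/k$. Unit vectors $u_j$ along these rows satisfy $\|\sum_j\Delta_{j,n}u_j\|\ge\omega_{l,n}/k$. Define the input on the new blocks by

$$\bar y_j=\frac{u_j\,\chi G_l}{iP(G_l)}\qquad(j\in J_l,\ j<n).$$

Take $y_j=0$ if $P(G_l)=0$, and also for $j\in J_{L'}$ with $j\ge n$. Then $E[y]_l\le1/i$ on the new blocks.

On $G_l$, the only new block that contributes to $X_n$ is $J_l$. By (2.4.1) its contribution has norm at least $w_l/(kiP(G_l))=i/k$. With (2.4.3) this gives

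$$P\{\|X_n\|\ge i/k-1\}\ge\varepsilon/2.$$

Later stages do not alter $X_n$. The completed input has $E[y]_l\to0$, but $X_n$ is not bounded in probability. This is a contradiction. ∎

**2.5. Remark.** If the $\Gamma_n$ are uniformly bounded, (a) and (b) are necessary already for Fabian's inputs with $V_n=0$ and $E\|T_n-T\|\to0$.

Indeed, only the final construction needs a change. Now $\|B_j-I\|=O(a_j)$. So for large $l$ the norms $\|\Pi_{j+1,n}\|$, $j\in J_l$, $j<n$, lie within a constant factor of one another. Thus there is a constant $C$ such that

$$\omega_{L',n}\le C,\qquad\omega_{l,n}\le C\sum_{J_l}a_j\|\Pi_{j+1,n}\|\quad\text{for large }l<L'.$$

Start with $y=0$ on sufficiently many blocks. At stage $i$ take $n$ not $(1+C+i^2)$-good, leave out $J_{L'}$, and put $y_j=a_ju_j\chi G_l/(iP(G_l))$, with the $u_j$ chosen for the matrices $a_j\Pi_{j+1,n}$. Then $T_j=y_j/a_j$ has $E\|T_j\|\le1/i$, and the contribution on $G_l$ has norm at least $i/(kC)$.

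We turn to explicit criteria. Say that a sequence $(F_n)$ of random matrices *averages out* if, for every $\delta>0$, it can be written as $F_n=Q_n+R_n$ with the following properties. First, $\|R_n\|\le e_n$ for a stationary sequence $(e_n)$ with $Ee_1\le\delta$. Second, almost surely,

$$[aQ]_l\to0,\qquad\sup_l\sum_{j\in J_l}a_j\|Q_j\|<\infty.\tag{2.6.1}$$

Here $aQ$ denotes the sequence $(a_jQ_j)$.

**2.6. Lemma.** *The sequence $(F_n)$ averages out in each of these cases:*

(i) *$F_n\to0$ almost surely;*

(ii) *$\alpha=1$ and, almost surely, $\sum_{j\le n}F_j=o(n)$ and $\sum_{j\le n}\|F_j\|=O(n)$;*

(iii) *$(F_n)$ is stationary, ergodic and integrable, with mean $0$.*

**Proof.** In (i) and (ii) take $Q=F$, using Abel's inequality in (ii).

For (iii) we use the coboundary approximation familiar from the ergodic theorem. Let $F_n^\circ$ be a bounded, centred truncation of $F_n$ with $E\|F_n-F_n^\circ\|\le\delta/2$. By the mean ergodic theorem there is $b$ such that $\bar F_n=b^{-1}\sum_{i=0}^{b-1}F^\circ_{n+i}$ satisfies $E\|\bar F_n\|\le\delta/2$. The sequence $Q_n=F_n^\circ-\bar F_n$ is bounded and has bounded partial sums, so it satisfies (2.6.1). Take $R_n=F_n-Q_n$ and $e_n=\|R_n\|$. ∎

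**2.7. Lemma.** *There are $C\ge1$ and $0<\mu\le1$, depending only on $A$, with the following property. If $B_j=I-a_j(A+Q_j+R_j)$ are nonrandom and $Q$ satisfies (2.6.1), then there is $m_0$ such that*

$$\|\Pi_{m,n}\|\le C\exp\Big(-\mu(t_n-t_m)+C\sum_{j=m}^{n-1}a_j\|R_j\|\Big),\qquad m_0\le m\le n.$$

**Proof.** By Lyapunov's theorem there is an inner product whose operator norm satisfies $|I-aA|\le1-2\mu a$ for small $a>0$. Let $H_1=0$ and $H_{j+1}=(1-a_j)H_j+a_jQ_j$. The coefficient of $a_jQ_j$ in $H_n$ is nondecreasing in $j$ and at most $e^{t_{j+1}-t_n}$. Abel's inequality on each block gives

$$\|H_n\|\le2\sum_{l\le t_n}e^{l+2-t_n}[aQ]_l\to0.$$

Direct multiplication shows that

$$(I+H_{j+1})B_j=(I-a_jA)(I+H_j)+a_j\{AH_j-H_j-R_j-H_{j+1}(A+Q_j+R_j)\}.$$

Let $K=\sup_l\sum_{J_l}a_j|Q_j|$, and choose $0<\varepsilon\le\frac12$ with $2\varepsilon(1+2|A|+K)\le\mu$. For large $j$ we have $|H_j|\le\varepsilon$, and therefore

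$$|(I+H_{j+1})B_j(I+H_j)^{-1}|\le1-2\mu a_j+3a_j|R_j|+2\varepsilon a_j(1+2|A|+|Q_j|).$$

Multiply these bounds, using $\sum_{j=m}^{n-1}a_j|Q_j|\le K(2+t_n-t_m)$. The result is

$$|\Pi_{m,n}|\le3e^{2\mu}\exp\Big(-\mu(t_n-t_m)+3\sum_{j=m}^{n-1}a_j|R_j|\Big).$$

Equivalence of the two norms completes the proof. ∎

In the next two theorems, $p_n>0$ and $\kappa_n\in[0,\infty]$ are nonrandom and nonincreasing, and

$$h_n=\log^*t_n+\frac{\log t_n}{\log(2+1/\kappa_n)}.$$

The last term is $0$ if $\kappa_n=0$. The number $\kappa_n$ will bound the rate at which one step can expand, so $\kappa_n=\infty$ imposes no restriction.

**2.8. Theorem.** *Let $\Gamma_n=\Gamma+F_n+D_n$, where $(F_n)$ averages out and $E\|D_n\|\le p_n$. Suppose that, almost surely, $\|B_n\|\le1+a_n\kappa_n$ for all large $n$. If $p_nh_n\to0$, then $(\Gamma_n)$ is regular.*

Fabian's theorem is the case $D_n=0$, $\kappa_n=\infty$, by Lemmas 2.2(i) and 2.6(i).

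**Proof.** Write $B_j=I-a_jA_j$. Since $(\rho_j-1)/a_j\to\beta_+/2$, we have $A_j=A+\rho_j(\Gamma_j-\Gamma)+o(1)$ with a nonrandom $o(1)$. Fix $\delta>0$ and decompose $F_j=Q_j+R_j$. Then

$$A_j=A+\tilde Q_j+\rho_j(R_j+D_j),\tag{2.8.1}$$

where $\tilde Q_j=\rho_jQ_j+o(1)$ again satisfies (2.6.1). Lemma 2.7 gives

$$\|\Pi_{m,n}\|\le C\exp\Big(-\mu(t_n-t_m)+C\sum_{j=m}^{n-1}a_j(e_j+\|D_j\|)\Big),\qquad m_0\le m\le n.\tag{2.8.2}$$

The index $m_0$ is random and finite. The constants $C\ge1$ and $\mu$ do not depend on $\delta$. Put $c=\mu/(8C)$.

*Step 1: the stationary part.* Let

$$e^*=\sup_N\frac1N\sum_{j\le N}e_j,\qquad e_n^*=\max_{m<n}\frac1{n-m}\sum_{j=m}^{n-1}e_j.$$

By the maximal ergodic inequality (Krengel (1985), Chapter 1), applied forward and backward in time, each exceeds $x$ with probability at most $\delta/x$. If $2m>n$, then $a_m\le2a_n$, so $\sum_{j=m}^{n-1}a_je_j\le2e_n^*(t_n-t_m)$. If $2m\le n$, then $ma_m\le2(t_n-t_m)$, and summation by parts gives

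$$\sum_{j=m}^{n-1}a_je_j\le e^*(ma_m+t_n-t_m)\le3e^*(t_n-t_m).$$

So for each $n$, with probability at least $1-6\delta/c$,

$$\sum_{j=m}^{n-1}a_je_j\le c(t_n-t_m)\quad\text{for all }m\le n.\tag{2.8.3}$$

*Step 2: the part $D$.* For large $n$ put $m_*=m(n,t_n/2)$ and $\kappa=\kappa_{m_*}$. Define $r_0=1$ and

$$r_{i+1}=\min\big\{t_n/2,\ \max\big(2r_i,\ \min(e^{cr_i},\,cr_i/\kappa)\big)\big\}.$$

Stop at the first $N$ with $r_N=t_n/2$.

Every step except the last at least doubles $r_i$. It also either gives $r_{i+1}\ge e^{cr_i}$ or multiplies $r_i$ by $\max(2,c/\kappa)$. Two steps of the first kind carry a large $r$ beyond $e^r$, so there are $O(\log^*t_n)$ of them. There are $O(\log t_n/\log(2+1/\kappa))$ of the second kind. As $t_{m_*}\ge t_n/2$, it follows that $N=O(h_{m_*})$.

By Markov's inequality, the bounds

$$\sum_{j=m(n,r_i)}^{n-1}a_j\|D_j\|\le cr_i\quad(0\le i\le N),\qquad\sum_{j<n}a_j\|D_j\|\le ct_n\tag{2.8.4}$$

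hold together except with probability at most

$$\frac{(N+1)p_{m_*}}{c}+\frac1{ct_n}\sum_{j<n}a_jp_j.$$

This tends to $0$.

*Step 3: decay of the products.* Assume (2.8.3) and (2.8.4). Assume also that $m_*\ge m_0$ and that $\|B_j\|\le1+a_j\kappa_j$ for $j\ge m_*$; this has probability tending to $1$. Let $m_0\le m\le n$ and $s=t_n-t_m$. There are three cases.

If $s\le1$, (2.8.2) bounds $\|\Pi_{m,n}\|$ by a constant.

If $s>t_n/2$, or if $r_i<s\le r_{i+1}\le2r_i$, the sum in (2.8.2) is at most $3cs$. Hence $\|\Pi_{m,n}\|\le Ce^{-\mu s/2}$.

In the remaining case, $r_i<s\le r_{i+1}\le\min(e^{cr_i},cr_i/\kappa)$ for some $i$, and $m\ge m_*$. Let $m'=m(n,r_i)$. Then $\|\Pi_{m,m'}\|\le e^{\kappa s}\le e^{cr_i}$. Applying (2.8.2) to $\Pi_{m',n}$, we get

$$\|\Pi_{m,n}\|\le Ce^{-\mu(r_i-1)+2Ccr_i+cr_i}\le Ce^{\mu}e^{-4cr_i}\le Ce^\mu s^{-4}.$$

Thus $(1+s)^4\|\Pi_{m,n}\|$ is bounded by a constant in all cases. Indices $m<m_0$ cost only a finite random factor that does not depend on $n$. Since $\delta$ was arbitrary,

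$$\max_{m\le n}(1+t_n-t_m)^4\|\Pi_{m,n}\|=O_P(1).\tag{2.8.5}$$

*Step 4: conditions (a) and (b).* By (2.8.1), the variables $z_l=1+\sum_{J_l}a_j\|A_j\|$ are nearly bounded in mean. From the definition of $\omega_{l,n}$,

$$\omega_{l,n}\le z_l\max_{j\in J_l,\ j<n}\|\Pi_{j+1,n}\|.$$

Let $L=\lfloor t_n\rfloor$. Since $\sum_{l\le L}(1+L-l)^{-2}z_l=O_P(1)$, (2.8.5) gives

$$\omega_{l,n}\le K_n(1+L-l)^{-2}\quad(l\le L),\qquad K_n=O_P(1).$$

This proves (b).

Next, $Z_{n+1}-A^{-1}=B_n(Z_n-A^{-1})-a_n(A_n-A)A^{-1}$. So (2.4.1) and (2.8.1) give

$$\|Z_n-A^{-1}\|\le\|A^{-1}\|\Big\{\|\Pi_{1,n}\|+K_n\sum_{l\le L}\frac{[a\tilde Q]_l+\rho_2\sum_{J_l}a_j(e_j+\|D_j\|)}{(1+L-l)^2}\Big\}.$$

Here $\Pi_{1,n}\to0$ in probability by (2.8.5). The part of the sum containing $\tilde Q$ tends to $0$ almost surely. The rest has expectation at most $4\rho_2\delta+o(1)$. Since $\delta$ is arbitrary, (a) follows. ∎

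The rate in Theorem 2.8 is exact, for every choice of $\kappa_n$.

**2.9. Theorem.** *Let $A+A'$ be positive definite and let $\limsup p_nh_n>0$. On a suitable probability space there is a uniformly bounded sequence $\Gamma_n\to\Gamma$ in probability such that:*

(i) *$E\|\Gamma_n-\Gamma\|\le p_n$ for all $n$, and $\|B_n\|\le1+a_n\kappa_n$ for all large $n$;*

(ii) *if $U_1=0$ and $y_n=a_n^{1/2}V_n$, with standard normal vectors $V_n$ independent of each other and of $(\Gamma_n)$, then $n^{\beta/2}U_n$ is not bounded in probability.*

**Proof.** The matrices $B_j^\circ=\rho_j(I-a_j\Gamma)$ equal $I-a_j(A+o(1))$. So for large $j$ they satisfy $\|B_j^\circ\|\le1$ and $\|(B_j^\circ)^{-1}\|\le e^{\nu a_j}$, with a constant $\nu\ge1$.

Choose $\gamma>0$ and a subsequence of large indices $n$ with $p_nh_n\ge\gamma$. Make it so sparse that the intervals $[m(n,t_n/2),n)$ are disjoint. For $n$ in this subsequence put $\kappa=\min(\kappa_n,1)$, $r_0=1$ and

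$$r_{i+1}=r_i+\ell_i,\qquad\ell_i=\min(e^{4\nu r_i},\,4\nu r_i/\kappa).$$

Let $N$ be the last index with $r_N\le t_n/2$.

For large $r_i$ we have $r_{i+1}\le\exp\exp r_i$, so $N\ge\frac12\log^*t_n-O(1)$. Also $r_{i+1}\le(1+4\nu/\kappa)r_i$, so $N+1$ is at least a constant multiple of $\log t_n/\log(2+1/\kappa_n)$. Hence $N\ge c_0h_n$ for a constant $c_0>0$.

For $N/2\le i<N$ take disjoint events $G_i$ of probability $c_1/N$ each, where $0<c_1\le1$ is fixed below. On $G_i$, define $\Gamma_j$ for $m(n,r_{i+1})\le j<m(n,r_i)$ by

$$B_j=(1+a_j\kappa)I.$$

Do this for every $n$ in the subsequence, and let $\Gamma_j=\Gamma$ in all other cases.

The differences $\|\Gamma_j-\Gamma\|$ are bounded by a constant $K$ that does not depend on $c_1$. Each $j$ is affected by at most one $G_i$. So for the indices $j$ attached to $n$,

$$E\|\Gamma_j-\Gamma\|\le Kc_1/N\le Kc_1p_n/(c_0\gamma).$$

This tends to $0$ because $N\to\infty$, and it is at most $p_n\le p_j$ if $c_1\le c_0\gamma/K$. As $\kappa\le\kappa_j$ for these $j$, (i) holds.

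Given $(\Gamma_j)$, the vector $X_n$ is centred normal with covariance $\sum_{j<n}a_j\Pi_{j+1,n}\Pi_{j+1,n}'$. On $G_i$ keep only the terms $m\le j<m'$, where $m=m(n,r_{i+1})$ and $m'=m(n,r_i)$. We have $\Pi_{m',n}\Pi_{m',n}'\ge e^{-2\nu r_i}I$ and $t_{m'}-t_m\ge\ell_i-1$. Also $(1+x)^2\ge e^x$ on $[0,1]$. The covariance is therefore at least $I$ times

$$e^{-2\nu r_i}\sum_{j=m}^{m'-1}a_je^{\kappa(t_{m'}-t_{j+1})}\ \ge\ e^{-2\nu r_i-1}\int_0^{\ell_i-1}e^{\kappa u}\,du\ \ge\ e^{2\nu r_i-3}.$$

For the last inequality, bound the integral below by $\ell_i-1$ if $\ell_i=e^{4\nu r_i}$, and by $e^{\kappa(\ell_i-2)}$ otherwise.

Since $r_i\ge i\ge N/2\to\infty$, the smallest eigenvalue of the conditional covariance tends to infinity uniformly on $\bigcup G_i$. This event has probability at least $c_1/3$, which proves (ii). ∎

**2.10. Remark.** For $\kappa_n=\infty$, the number $h_n$ is of order $\log n$ if $\alpha<1$ and of order $\log\log n$ if $\alpha=1$. This gives the first two thresholds of Section 1.

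Now let $\alpha<1$, and let the $\Gamma_n$ be uniformly bounded with $\Gamma_n+\Gamma_n'\ge0$. Then $\|B_n\|\le1+O(n^{-1}+a_n^2)$. So $\kappa_n$ may be taken as a constant times a negative power of $n$, and $h_n$ is of order $\log^*n$.

Conversely, for $\kappa_n=0$ the proof of Theorem 2.9 uses only the matrices $\Gamma$ and $a_j^{-1}(1-\rho_j^{-1})I$. If $\Gamma$ is symmetric and positive definite, these are symmetric and nonnegative definite. So $O(1/\log^*n)$ is insufficient even in that class.

In all these examples the $\Gamma_n$ may be taken $\mathcal F_1$-measurable. For a $\Gamma$ that Fabian allows, every hypothesis of his theorem then holds except almost sure convergence.

## 3. Examples of application

In this section $\beta=\alpha$. Thus $A=\Gamma$ if $\alpha<1$ and $A=\Gamma-\frac12I$ if $\alpha=1$, and we continue to assume that its eigenvalues have positive real parts.

The first example is a Robbins–Monro procedure with estimated gain matrices. Fabian (1968, Theorem 3.2) and Leluc and Portier (2023) treat such procedures when the estimates converge almost surely.

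**3.1. Theorem.** *Let $\psi:R^k\to R^k$ be measurable, vanish at $\theta$, and have derivative $\dot\psi$ there. Let $V_n$ be as in Lemma 2.2(i). Let the matrices $K_n$ be $\mathcal F_n$-measurable and uniformly bounded, with $E\|K_n-K\|=o(1/\log t_n)$ for a nonrandom $K$. Put $\Gamma=K\dot\psi$, $S=K\Sigma K'$ and*

$$\theta_{n+1}=\theta_n-a_nK_n(\psi(\theta_n)+V_n).$$

*If $\psi$ is affine, or if $\theta_n\to\theta$ almost surely, then $n^{\alpha/2}(\theta_n-\theta)$ is asymptotically normal $(0,M)$.*

**Proof.** With $U_n=\theta_n-\theta$, write $\psi(\theta_n)=(\dot\psi+\varepsilon_n)U_n$, where the matrices $\varepsilon_n$ tend to $0$ almost surely. Then (1.1) holds with $\Gamma_n=K_n(\dot\psi+\varepsilon_n)$ and $y_n=-a_n^{1/2}K_nV_n$. The input is admissible by Lemma 2.2(i). Apply Theorem 2.8 with $F_n=K_n\varepsilon_n$, $D_n=(K_n-K)\dot\psi$ and $\kappa_n=\infty$. ∎

For $\alpha=1$ and $K=\dot\psi^{-1}$, the efficient covariance $K\Sigma K'$ is thus attained when the gain has mean error $o(1/\log\log n)$.

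The second example needs no mixing condition on the derivatives.

**3.2. Assumption.** The sequence $(\xi_n)$ is stationary and ergodic. The function $\psi(x,\xi)$ is measurable, continuous in $x$, and differentiable at $x=\theta$ with derivative $\dot\psi(\xi)$. For $x$ in a fixed neighbourhood of $\theta$,

$$\|\psi(x,\xi)-\psi(\theta,\xi)\|\le\lambda(\xi)\|x-\theta\|,\qquad E\lambda(\xi_1)<\infty.$$

The vectors $\eta_n=-\psi(\theta,\xi_n)$ satisfy the hypotheses of Lemma 2.2(ii), and $\Gamma=E\dot\psi(\xi_1)$.

**3.3. Theorem.** *Under Assumption 3.2 let $\theta_{n+1}=\theta_n-a_n\psi(\theta_n,\xi_n)$. If $\psi$ is affine in $x$, or if $\theta_n\to\theta$ almost surely, then $n^{\alpha/2}(\theta_n-\theta)$ is asymptotically normal $(0,M)$.*

**Proof.** Put $U_n=\theta_n-\theta$ and $q(u,\xi)=\psi(\theta+u,\xi)-\psi(\theta,\xi)-\dot\psi(\xi)u$. Then (1.1) holds with $y_n=a_n^{1/2}\eta_n$ and

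$$\Gamma_n=\dot\psi(\xi_n)+q(U_n,\xi_n)U_n'/\|U_n\|^2,$$

the last term being $0$ if $U_n=0$. In the affine case this term vanishes, and Lemma 2.6(iii) and Theorem 2.8 give the result.

In the other case, for each $\varepsilon>0$ and all large $n$, its norm is at most $d_\varepsilon(\xi_n)$, where

$$d_\varepsilon(\xi)=\sup_{0<\|u\|\le\varepsilon}\|q(u,\xi)\|/\|u\|.$$

For small $\varepsilon$ we have $d_\varepsilon\le2\lambda$, so $Ed_\varepsilon(\xi_1)\to0$ by dominated convergence. Decompose $\dot\psi(\xi_n)-\Gamma$ as in Lemma 2.6(iii). Put the finitely many exceptional terms into $Q_n$, and add $d_\varepsilon(\xi_n)$ to $e_n$. The sum is stationary, because both terms are fixed functions of the shifted sequence $(\xi_n,\xi_{n+1},\dots)$. So $\Gamma_n-\Gamma$ averages out, and Theorem 2.8 applies. ∎

**3.4. Remark.** Consider the least mean squares procedure

$$\theta_{n+1}=\theta_n+a_n\varphi_n(z_n-\varphi_n'\theta_n)$$

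with stationary ergodic data $(\varphi_n,z_n)$. Suppose that $E\|\varphi_1\|^2<\infty$ and that the $\varphi_n(z_n-\varphi_n'\theta)$ are square integrable martingale differences. Lemma 2.2(ii) applies to them by the martingale limit theorem and Doob's inequality. Suppose also that $\Gamma=E\varphi_1\varphi_1'$ is positive definite, with eigenvalues above $\frac12$ if $\alpha=1$. Theorem 3.3 then gives asymptotic normality for every $0<\alpha\le1$. No fourth moment of the regressors and no prior proof of convergence is needed.
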